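\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\CP}{\mathbb{CP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\begin{document}

\title[A short proof of discrepancy bounds for DPPs]{A short proof of the discrepancy bounds for determinantal point processes on compact, connected two-point homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke bounded the ball discrepancy of a homogeneous determinantal point process of $N$ points, on a sphere or projective space of real dimension $D$, in terms of the variance of the number of points in a ball. They deduced that, with high probability, the discrepancy is $O((N^{1-1/D})^{1/2}\log N)$ for the harmonic ensemble and $O((N^{1-1/D}\log N)^{1/2})$ for the projective ensemble on $\CP^d$. We give a short proof of all these results. The general bound comes from integrating one exponential moment over all balls, with no discretization. The two variance bounds come from the reproducing property of the kernels and a count of dimensions, with no estimates for Jacobi polynomials.
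\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Discrepancy}

Given points $x_1,\dotsc,x_N$ in a metric space of total volume $1$, write $N_A$ for the number of them lying in a set $A$. Their \emph{discrepancy} is
\[
\Disc=\Disc(x_1,\dotsc,x_N)\coloneqq\sup_{A\in\mathcal A}\bigl|N_A-N\vol(A)\bigr|,
\]
where $\mathcal A$ is the family of metric balls. Our space will be a compact, connected two-point homogeneous space $\Omega$ of real dimension $D$, so one of $\mathbb S^d$, $\mathbb{RP}^d$, $\CP^d$, $\mathbb{HP}^d$ and $\mathbb{OP}^2$.

The smallest possible discrepancy on $\Omega$ is known up to a logarithmic factor. A lower bound of order $(N^{1-1/D})^{1/2}$ is due to Beck for spheres (see \cite{BeckChen}) and to Skriganov \cite{SkriganovTwoPoint} in general, while jittered sampling achieves the order $(N^{1-1/D}\log N)^{1/2}$ \cite{BeckChen,BCCGT}. Beck's probabilistic method for upper bounds \cite{Beck} was adapted to determinantal point processes (DPPs) on spheres in \cite{AZ,BMO}. Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke \cite{BEGLM} then treated every $\Omega$. The purpose of this paper is to prove their results more simply.

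We let $\theta(x,y)$ be the Riemannian distance, rescaled so that $\Omega$ has diameter $\pi$, and we put $B(a,r)=\{x:\theta(a,x)<r\}$ for every real $r$. Integrals over $\Omega$ are taken with respect to the normalized volume. For $0\le r\le\pi$,
\[
v(r)\coloneqq\vol(B(a,r))=c_\Omega\int_0^r\sin^{2\alpha+1}(t/2)\cos^{2\beta+1}(t/2)\dd t,
\]
where $\alpha=D/2-1$, and $\beta$ equals $\alpha$, $-1/2$, $0$, $1$, $3$ in the five cases above; see \cite[Section 2]{ADGMS}. Both exponents are nonnegative. Hence there are constants $W,c>0$, depending only on $\Omega$, such that
\begin{equation}\label{eq:volume}
|v(r)-v(s)|\le W|r-s|\quad(r,s\in\mathbb R),
\qquad
v(r)\ge cr^D\quad(0\le r\le1).
\end{equation}
Since $v$ is continuous, allowing closed balls would change neither the discrepancy nor the variances below. The letter $C$ stands for positive constants that depend only on $\Omega$.

\subsection{Determinantal point processes}

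We recall the few standard facts that are needed; see \cite[Chapter 4]{HKPV}. Let $\varphi_1,\dotsc,\varphi_N$ be an orthonormal basis of a space $H$ of square-integrable functions on $\Omega$. The \emph{projection kernel} $K(x,y)=\sum_i\varphi_i(x)\overline{\varphi_i(y)}$ satisfies
\begin{equation}\label{eq:reproducing}
\int_\Omega K(x,y)f(y)\dd y=f(x)\quad(f\in H),
\qquad
\int_\Omega|K(x,y)|^2\dd y=K(x,x).
\end{equation}
The associated \emph{projection DPP} consists of $N$ points with joint density
\[
\frac1{N!}\det\bigl(K(x_i,x_j)\bigr)=\frac1{N!}\bigl|\det\bigl(\varphi_i(x_j)\bigr)\bigr|^2 .
\]
Every DPP with a Hermitian kernel and exactly $N$ points is of this form. We say that the process has \emph{constant intensity} if $K(x,x)=N$ for all $x$. This is the case for the \emph{homogeneous} DPPs of \cite{BEGLM}, whose kernels are invariant under isometries.

For a Borel set $A$, let $G$ be the matrix with entries $\int_A\varphi_i\overline{\varphi_j}$. Its eigenvalues $p_1,\dotsc,p_N$ lie in $[0,1]$, because $G$ and $I-G$ are Gram matrices on $A$ and on its complement $A^c$. Expanding the two determinants in the density (Andr\'eief's identity) gives
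\[
\E\, z^{N_A}=\det\bigl(I+(z-1)G\bigr)=\prod_{i=1}^N(1-p_i+p_iz).
\]
So $N_A$ has the law of a sum of independent Bernoulli variables, as in \cite[Theorem 4.5.3]{HKPV}, and
\begin{equation}\label{eq:moments}
\E N_A=\tr G=\int_AK(x,x)\dd x,
\quad
\Var(N_A)=\tr\bigl(G(I-G)\bigr)=\int_A\int_{A^c}|K|^2 .
\end{equation}

\subsubsection{The harmonic ensemble}

For $L\ge0$, let $H_L$ be the sum of the first $L+1$ eigenspaces of the Laplace--Beltrami operator on $\Omega$, and let $K_L$ be its projection kernel. For $L\geq1$, the corresponding DPP is the \emph{harmonic ensemble} \cite{BMO,ADGMS}. We use two classical facts \cite[Section 2]{ADGMS}. First, by the addition formula,
\begin{equation}\label{eq:degree}
K_L(x,y)\text{ is a real polynomial of degree exactly $L$ in }\cos\theta(x,y).
\end{equation}
In particular, the intensity is constant. Second, the number of points is
\[
N=\pi_L\coloneqq\dim H_L=\prod_{\ell=1}^L\frac{(\ell+\alpha+\beta+1)(\ell+\alpha+1)}{(\ell+\beta)\,\ell}.
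\]
The $\ell$th factor is $1+D/\ell+O(\ell^{-2})$. Therefore $\pi_0=1$ and
\begin{equation}\label{eq:dimensions}
\pi_L\asymp L^D,\qquad \pi_L-\pi_{L-1}\le CL^{D-1}\qquad(L\ge1).
\end{equation}

\subsubsection{The projective ensemble}

On $\CP^d$, where $D=2d$, the homogeneous polynomials of degree $L\ge1$ in $d+1$ complex variables give rise to the \emph{projective ensemble} of Beltr\'an and Etayo \cite{BE}. It is a projection DPP with
\begin{equation}\label{eq:projective}
N=n_L\coloneqq\binom{d+L}{d},
\qquad
|K(x,y)|=n_L\cos^L\bigl(\theta(x,y)/2\bigr).
\end{equation}
It too has constant intensity.

\subsection{Main results}

The five statements below are the main results of \cite{BEGLM}. The first one reduces the discrepancy to a variance. We state it under the only consequence of homogeneity that the proof needs.

\begin{theorem}\label{th:general}
Consider a projection DPP of $N$ points on $\Omega$ with constant intensity, for instance a homogeneous one, and put $V=\sup_{A\in\mathcal A}\Var(N_A)$. For each $M>0$ there is a constant $C_M$, depending only on $M$ and $\Omega$, such that
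\[
\Prob\Bigl(\Disc\le C_M\bigl(\log N+\sqrt{V\log N}\bigr)\Bigr)\ge1-N^{-M}.
\]
\end{theorem}

For the harmonic ensemble, $V$ is controlled as follows.

\begin{theorem}\label{th:harmonic}
The harmonic ensemble of $N=\pi_L$ points on $\Omega$, $L\ge1$, satisfies
\[
\sup_{A\in\mathcal A}\Var(N_A)\le CN^{1-1/D}\log N.
\]
\end{theorem}

Substituting this in Theorem~\ref{th:general} gives the first discrepancy bound. In both corollaries the implied constant depends only on $M$ and the space.

\begin{corollary}
Let $M>0$. Outside an event of probability at most $N^{-M}$, the harmonic ensemble of $N=\pi_L$ points on $\Omega$ has discrepancy $O\bigl((N^{1-1/D})^{1/2}\log N\bigr)$.
\end{corollary}

The variance bound for the projective ensemble has no logarithm.

\begin{theorem}\label{th:projective}
The projective ensemble of $N=\binom{d+L}{d}$ points on $\CP^d$, $L\ge1$, satisfies
\[
\sup_{A\in\mathcal A}\Var(N_A)\le CN^{1-1/D},\qquad D=2d.
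\]
\end{theorem}

Here $\log N\le N^{1/2}\le N^{1-1/D}$, so Theorem~\ref{th:general} gives the second discrepancy bound.

\begin{corollary}
Let $M>0$. Outside an event of probability at most $N^{-M}$, the projective ensemble of $N=\binom{d+L}{d}$ points on $\CP^d$ has discrepancy $O\bigl((N^{1-1/D}\log N)^{1/2}\bigr)$.
\end{corollary}

Let us compare the proofs with the earlier ones. In \cite{BEGLM}, Theorem~\ref{th:general} is proved by Beck's scheme: construct a finite family of balls that brackets every ball, apply Bernstein's inequality in one of two regimes to each member, and take a union bound. We keep the Bernoulli representation of $N_A$ and the exponential moment behind Bernstein's inequality. The rest is replaced by one integration over centers and radii. The idea of dominating the discrepancy by such an average appears in Skriganov's comparison of the $L^\infty$ and $L^p$ discrepancies \cite{SkriganovLp}, and ours is a direct exponential version of it.

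The main simplification concerns Theorem~\ref{th:harmonic}. Its proof in \cite{BEGLM} applies Szeg\H{o}'s estimates for Jacobi polynomials, in three ranges, to a double integral split into four regions. The shortest earlier argument we know is that of Brauchart and Grabner \cite[Section 3.3]{BG} for projective spaces; see \cite{BGKZ} for spheres, and \cite{LMO} for exact asymptotics there. Brauchart and Grabner reduce the variance to the integral of $\theta K_L^2$, and we borrow this step (Lemma~\ref{lem:first-moment}). They then bound the integral by means of the Chow--Gatteschi--Wong inequality for Jacobi polynomials \cite{CGW}. Thus both proofs rest on a nontrivial pointwise estimate for the kernel.

We show that no such estimate is needed. The reproducing property alone bounds the integral of $(1-\cos k\theta)K_L^2$ by twice the total dimension of the top $k$ eigenspaces in $H_L$ (Lemma~\ref{lem:dimension}), and the Fourier series of $|\theta|$ does the rest. We have not seen this argument elsewhere. It is related in spirit to the known fact that, in an orthogonal polynomial ensemble, the variance of a polynomial statistic involves only degrees near the top one; see for example \cite{Hardy}. For Theorem~\ref{th:projective}, a ratio of two dimensions likewise replaces the Gaussian bound and the incomplete gamma integrals of \cite{BEGLM}.

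Sections~\ref{sec:general}, \ref{sec:harmonic} and \ref{sec:projective} contain the proofs of Theorems~\ref{th:general}, \ref{th:harmonic} and \ref{th:projective}, in that order. They use nothing about the spaces or the processes beyond the facts recalled above.

\section{A general bound for the discrepancy. Proof of Theorem~\ref{th:general}}\label{sec:general}

The idea is that a ball with too many points still has too many after a small enlargement, and a ball with too few still has too few after a small contraction. One bad ball is therefore visible in an average over all balls.

\begin{proof}[Proof of Theorem~\ref{th:general}]
We may assume $N\ge2$. Put $Z(a,r)=N_{B(a,r)}-Nv(r)$ and let $0<\lambda\le1$. By \eqref{eq:moments} and the Bernoulli representation, $Z(a,r)$ has the law of a sum of independent centered variables $X_i$ with $|X_i|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E e^{\pm\lambda X_i}\le e^{\lambda^2\Var(X_i)}$. Multiplying over $i$ and adding the two signs,
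\begin{equation}\label{eq:one-ball}
\E e^{\lambda|Z(a,r)|}\le2e^{\lambda^2V}\qquad(a\in\Omega,\ r\in\mathbb R).
\end{equation}

Now fix a configuration, a center $a$ and a radius $r\in[0,\pi]$; for other radii $Z$ vanishes. Choose $\sigma=\pm1$ with $\sigma Z(a,r)=|Z(a,r)|$. The pairs $(b,s)$ such that
\[
\theta(a,b)<1/N,\qquad 1/N\le\sigma(s-r)\le2/N
\]
form a subset of $\Omega\times[-2,\pi+2]$ of measure at least $cN^{-D-1}$, by \eqref{eq:volume}. For each such pair, $B(b,s)$ contains $B(a,r)$ if $\sigma=1$ and is contained in it if $\sigma=-1$. As $N|v(s)-v(r)|\le2W$, this gives $\sigma Z(b,s)\ge|Z(a,r)|-2W$. Hence
\[
cN^{-D-1}e^{\lambda(|Z(a,r)|-2W)}\le\int_{-2}^{\pi+2}\int_\Omega e^{\lambda|Z(b,s)|}\dd b\dd s .
\]
The right-hand side does not depend on $(a,r)$. Take the supremum over $(a,r)$, then the expectation, and use \eqref{eq:one-ball}:
\[
\E e^{\lambda\Disc}\le C_0N^{D+1}e^{\lambda^2V},\qquad C_0=2(\pi+4)e^{2W}/c>1 .
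\]
With $u=\log(C_0N^{M+D+1})$, Markov's inequality yields $\Prob(\Disc>\lambda V+u/\lambda)\le N^{-M}$. The choice $\lambda=\sqrt{u/(u+V)}$ gives
\[
\lambda V+u/\lambda\le2\sqrt{u(u+V)}\le2u+2\sqrt{uV}.
\]
Since $u\le(M+D+1+\log_2C_0)\log N$, the theorem follows.
\end{proof}

\section{The variance of the harmonic ensemble. Proof of Theorem~\ref{th:harmonic}}\label{sec:harmonic}

From now on we fix a point $o\in\Omega$. We regard $\theta=\theta(o,\cdot)$ and $K=K(o,\cdot)$ as functions on $\Omega$, and write $\int$ for the integral over $\Omega$. The first lemma is the reduction used in \cite[Section 3.3]{BG}. It applies to both ensembles.

\begin{lemma}\label{lem:first-moment}
Let $K$ be a projection kernel such that $|K(x,y)|$ depends only on $\theta(x,y)$. Then $\Var(N_A)\le W\int\theta|K|^2$ for every ball $A$.
\end{lemma}

\begin{proof}
Isometries act transitively, so by \eqref{eq:moments} the variance for $A=B(a,r)$ does not depend on $a$. Averaging \eqref{eq:moments} over $a$, we get
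\[
\Var(N_A)=\iint\vol\{a:\theta(a,x)<r\le\theta(a,y)\}\,|K(x,y)|^2\dd y\dd x .
\]
Each $a$ in this set satisfies $r-\theta(x,y)\le\theta(a,x)<r$, so the set has volume at most $W\theta(x,y)$ by \eqref{eq:volume}. Finally, $\int\theta(x,y)|K(x,y)|^2\dd y$ does not depend on $x$.
\end{proof}

The second lemma takes the place of all estimates for Jacobi polynomials. Set $K_\ell=0$ and $\pi_\ell=0$ for $\ell<0$.

\begin{lemma}\label{lem:dimension}
For all integers $k,L\ge1$,
\[
\int(1-\cos k\theta)\,K_L^2\le2(\pi_L-\pi_{L-k}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:degree}, a polynomial $f$ of degree at most $L$ in $\cos\theta$ is a linear combination of $K_0,\dotsc,K_L$. So it lies in $H_L$, and $\int fK_L=f(o)$ by \eqref{eq:reproducing}.

Let $q=1-\cos k\theta$, a polynomial of degree $k$ in $\cos\theta$ with $0\le q\le2$ and $q(o)=0$. The choices $f=qK_{L-k}$ and $f=K_{L-k}$ give $\int qK_{L-k}K_L=0$ and $\int K_{L-k}K_L=\pi_{L-k}$. Also $\int K_\ell^2=\pi_\ell$ for all $\ell$. Therefore
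\begin{align*}
\int qK_L^2\le\int q\,(K_L^2+K_{L-k}^2)&=\int q\,(K_L-K_{L-k})^2\\
&\le2\int(K_L-K_{L-k})^2=2(\pi_L-\pi_{L-k}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:harmonic}]
The Fourier series of $|t|$ on $[-\pi,\pi]$ can be written as
\[
|t|=\frac4\pi\sum_{k\ge1\text{ odd}}\frac{1-\cos kt}{k^2}.
\]
Its terms are nonnegative, so we may set $t=\theta$ and integrate term by term against $K_L^2$. By \eqref{eq:dimensions}, $\pi_L-\pi_{L-k}\le CL^{D-1}\min(k,L)$. The two lemmas then give, for every ball $A$,
\begin{align*}
\Var(N_A)&\le\frac{8W}{\pi}\sum_{k\ge1\text{ odd}}\frac{\pi_L-\pi_{L-k}}{k^2}\\
&\le CL^{D-1}\biggl(\sum_{k\le L}\frac1k+\sum_{k>L}\frac L{k^2}\biggr)
\le CL^{D-1}(2+\log L).
\end{align*}
This is the claimed bound, because $N\asymp L^D$ and $N\ge2$.
\end{proof}

\section{The variance of the projective ensemble. Proof of Theorem~\ref{th:projective}}\label{sec:projective}

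In this case it is enough to compare two consecutive dimensions.

\begin{proof}[Proof of Theorem~\ref{th:projective}]
By \eqref{eq:projective}, the identity $\int|K|^2=N$ from \eqref{eq:reproducing} says that $\int\cos^{2L}(\theta/2)=1/n_L$. Using it for both $L$ and $L+1$, we find
\[
\int\sin^2(\theta/2)\,|K|^2=n_L^2\Bigl(\frac1{n_L}-\frac1{n_{L+1}}\Bigr)=\frac{Nd}{L+d+1}.
\]
Since $\theta\le\pi\sin(\theta/2)$, Lemma~\ref{lem:first-moment} and the Cauchy--Schwarz inequality give, for every ball $A$,
\[
\Var(N_A)\le\pi W\Bigl(\int|K|^2\Bigr)^{1/2}\Bigl(\int\sin^2(\theta/2)\,|K|^2\Bigr)^{1/2}
=\frac{\pi W\sqrt d\,N}{\sqrt{L+d+1}}.
\]
As $N\le(L+d)^d$, the right-hand side is at most $\pi W\sqrt d\,N^{1-1/(2d)}$.
\end{proof}

\end{document}
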